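# A topological Łojasiewicz inequality for the nearest point problem and its converse for smooth constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** We minimize the squared distance from a point $p$ over a compact set $S\subset\mathbf R^n$ by a differential inclusion, and we ask for which $S$ the convergence is exponential for every $p$. Suppose that the mod 2 Čech cohomology of $S$ is finite dimensional and restricts onto that of the intersection of $S$ with any closed ball. We prove that a global Łojasiewicz inequality then holds, with exponent $1/2$ and sharp constants. No smoothness, convexity or subanalyticity is assumed. The inequality contains the Kato–Temple eigenvalue inequality, and it gives an explicit rate and a bound on the length of the trajectories. For domains with $C^\infty$ boundary, the topological condition is also necessary, and it is equivalent to a local condition on the simple concave principal curvatures. If such a domain violates it, then for some $p$ a trajectory converges like $1/t$. As a by-product, compact embedded $C^\infty$ Dupin hypersurfaces are taut, with no assumption on the multiplicities of their curvatures.

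**Notation:**

$\mathrm{int}(S)$, $\mathrm{bd}(S)$, $D$: interior, boundary and diameter of $S$

$N_S(x)$: regular normal cone, i.e. the set of $v$ with $\langle v,y-x\rangle\le o(\|y-x\|)$ for $y\in S$

$\partial V$: generalized gradient of $V$

$P_E$: orthogonal projection onto the subspace $E$

$H^*$: Čech cohomology with coefficients in $\mathbf Z_2$, summed over all degrees

## I. Introduction

Let $S\subset\mathbf R^n$, $n\ge2$, be a compact set with more than one point. For $p\in\mathbf R^n$ we study the problem

$$\min_S\phi_p,\qquad \phi_p(x)=\|x-p\|^2.\qquad\mathbf{(MP)}$$

Nistri and Quincampoix [12] minimize a general cost $\phi$ on a set $S=\{V\le0\}$ by means of the inclusion

$$x'\in\begin{cases}-\sigma\partial V(x)&\text{if }x\notin S,\\ -\partial\phi(x)&\text{if }x\in\mathrm{int}(S),\\ -\partial\phi(x)-[0,\sigma]\partial V(x)&\text{if }x\in\mathrm{bd}(S).\end{cases}\tag{1}$$

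Here $V$ is locally Lipschitz. Their hypothesis (H1) keeps $\partial V$ away from zero at the infeasible points near $S$, and (H2) keeps $V$ away from zero at the other infeasible points. If $V$ is also regular, a solution starting near $S$ enters $S$ in finite time and stays there. Since $\partial V(x)\subset N_S(x)$ on $\mathrm{bd}(S)$, for $\phi=\phi_p$ it then satisfies

$$x(t)\in S,\qquad x'(t)\in-2(x(t)-p)-N_S(x(t))\quad\text{for a.a. }t.\tag{2}$$

We call *trajectory* any locally absolutely continuous solution of (2) on $[0,+\infty)$. This notion makes sense for every compact set. For smooth $V$ and large $\sigma$, the trajectories are exactly the solutions of (1) that lie in $S$.

For subanalytic regular data, the rate of convergence is estimated in [12] through the Łojasiewicz exponent of [1], and the exponent $1/2$ gives an exponential rate. The authors stress that the exponent is hard to compute, and they show that it depends on the constraint by minimizing $\|x\|^2$ on two quadrilaterals. We keep this cost and allow the constraint set to be translated, which leads to the following question.

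*For which sets $S$ does every trajectory converge exponentially, whatever the position of $p$?*

Our answer is in terms of the condition

$$\begin{array}{c}\beta:=\dim H^*(S)<\infty,\text{ and for every closed ball }Q\\ \text{the restriction }H^*(S)\to H^*(S\cap Q)\text{ is onto.}\end{array}\qquad\mathbf{(H3)}$$

Informally, cutting $S$ with a ball creates no new components or holes. The condition holds for convex sets, for convex bodies with disjoint round holes, and for rings of revolution with any convex profile.

Theorem 1 shows that (H3) alone implies a global Łojasiewicz inequality with exponent $1/2$. Theorem 2 derives the rate and the length of the trajectories. Theorem 3 proves the converse for domains with $C^\infty$ boundary, and reduces (H3) for these domains to a pointwise test on the boundary. The converse is false for $C^{1,1}$ boundaries (Example 4).

In optimization, the exponent $1/2$ is usually obtained from polyhedral or algebraic structure, through calculus rules such as those of [11], [18]. For semialgebraic $S$, the critical points are nondegenerate for almost every $p$ by [5], whereas our question concerns every $p$.

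The closest results belong to differential geometry. For a compact submanifold without boundary, (H3) is the classical condition of *tautness*, surveyed in [4]. Kuiper's taut sets [9] satisfy it for complements of balls as well, which excludes most convex bodies. Ozawa [13] proved that the functions $\phi_p$ on a smooth taut submanifold are Morse–Bott. This gives the exponent $1/2$ locally, with unspecified constants; see [7], [15] for the relation between the two properties. Wiesendorf [17] proved the converse of Ozawa's theorem. Theorem 1 passes from smooth submanifolds to arbitrary compact sets and gives the best constants, which appear to be new even for submanifolds.

Taut hypersurfaces satisfy the Dupin condition, namely each principal curvature is constant along its curvature surfaces [14]. Thorbergsson [16] proved the converse when the multiplicities are constant, and the general case is raised as a question in [4]. Corollary 1 settles it for compact embedded $C^\infty$ hypersurfaces; we know of no earlier proof.

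## II. Main Results

### A. Convergence of trajectories for arbitrary compact sets

Let $\Psi$ be the set of functions $\psi=\alpha\phi_p+\gamma$ with $\alpha>0$, $p\in\mathbf R^n$, $\gamma\in\mathbf R$. We call $p$ the center of $\psi$. The set $\Psi$ is convex and stable under the addition of affine functions. A point $x\in S$ is *critical* for $\psi$ if $-\nabla\psi(x)\in N_S(x)$. Under (H3) we define the minimax values

$$\lambda_k(\psi)=\inf\{s:\dim H^*(S\cap\{\psi\le s\})\ge k\},\qquad k=1,\dots,\beta,$$

and we put $\lambda_{\beta+1}=+\infty$. Note that $\lambda_1(\psi)=\min_S\psi$.

We shall use the Mayer–Vietoris sequence for compact sets and the continuity of $H^*$ under decreasing intersections of compact sets. For these and the other standard facts on $H^*$, see [2].

**Theorem 1:** Assume (H3). Let $p\in\mathbf R^n$ and write $\lambda_k=\lambda_k(\phi_p)$. If $x\in S$, $\lambda_k\le\phi_p(x)<\lambda_{k+1}$ and $\zeta\in2(x-p)+N_S(x)$, then

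$$\|\zeta\|^2\ \ge\ 4\,\bigl(\phi_p(x)-\lambda_k\bigr)\,\min\left\{1,\ \frac{\lambda_{k+1}-\phi_p(x)}{D^2}\right\}.\tag{3}$$

In particular, $\phi_p$ has at most $\beta$ critical values, and for each critical point $c$ there is $K>0$ such that

$$|\phi_p(x)-\phi_p(c)|\le K\|\zeta\|^2\quad\text{for }x\in S\text{ near }c,\ \ \zeta\in2(x-p)+N_S(x).\tag{4}$$

*Proof.* We first isolate the two properties of the minimax values that are needed.

**Lemma 1:** Let $S$ be compact, and let $\lambda_1\le\dots\le\lambda_b$ be any real functions on $\Psi$ such that

(P1) if $\tilde\psi\le\psi+\gamma$ on $S$, with $\gamma\in\mathbf R$, then $\lambda_k(\tilde\psi)\le\lambda_k(\psi)+\gamma$ for all $k$;

(P2) every critical value of $\psi$ is one of the numbers $\lambda_k(\psi)$.

Then (3) and (4) hold, with $\lambda_{b+1}=+\infty$.

*Proof.* Put $A=\phi_p(x)-\lambda_k$ and $B=\lambda_{k+1}-\phi_p(x)\in(0,+\infty]$. If (3) fails, then $A>0$ and

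$$\|\zeta\|^2<4A,\qquad D^2\|\zeta\|^2<4AB.\tag{5}$$

For $t>-1$ let

$$q_t(y)=t\|y-x\|^2-\langle\zeta,y-x\rangle.$$

The function $\phi_p+q_t$ belongs to $\Psi$ and has $x$ as a critical point, with value $\phi_p(x)$. If $-B<q_t<A$ on $S$, then (P1) gives

$$\lambda_k(\phi_p+q_t)<\phi_p(x)<\lambda_{k+1}(\phi_p+q_t),$$

contrary to (P2). Hence $(-1,+\infty)$ is the union of the relatively closed sets

$$I_1=\{t:\max_Sq_t\ge A\},\qquad I_2=\{t:\min_Sq_t\le-B\}.$$

For $t<0$ we have $q_t\le\|\zeta\|^2/(4|t|)$, so by (5) the values of $t$ near $-1$ are not in $I_1$. For $t>0$ we have $q_t\ge-\|\zeta\|^2/(4t)$, so large values of $t$ are not in $I_2$. By connectedness there is $t\in I_1\cap I_2$. In particular $B$ is finite.

Choose $y_1,y_2\in S$ with $q_t(y_1)\ge A$ and $q_t(y_2)\le-B$, and put $w_j=y_j-x\ne0$. We divide these inequalities by $\|w_1\|^2$ and $\|w_2\|^2$ and subtract, which eliminates $t$. This gives

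$$\frac{2\sqrt{AB}}{\|w_1\|\|w_2\|}\le\frac A{\|w_1\|^2}+\frac B{\|w_2\|^2}\le\left\langle\zeta,\frac{w_2}{\|w_2\|^2}-\frac{w_1}{\|w_1\|^2}\right\rangle\le\|\zeta\|\,\frac{\|w_1-w_2\|}{\|w_1\|\|w_2\|}.$$

Since $\|w_1-w_2\|=\|y_1-y_2\|\le D$, this contradicts (5) and proves (3).

Finally, by (P2) both $\min_S\phi_p$ and $\phi_p(c)$ are among the $\lambda_k$. Thus, for $x$ near $c$, the value $\phi_p(x)$ either equals $\phi_p(c)$ or lies in an interval $(\lambda_k,\lambda_{k+1})$ having $\phi_p(c)$ as an endpoint. Then (4) follows from (3). □

It remains to verify (P1) and (P2) for the minimax values. If $Q,Q'$ are closed balls with $S\cap Q\subset S\cap Q'$, then $H^*(S\cap Q')\to H^*(S\cap Q)$ is onto by (H3). So the dimension of the cohomology is monotone under such inclusions, and (P1) follows.

To prove (P2), let $x$ be critical for $\psi$, with $\psi(x)=0$, and suppose that some interval $[-\varepsilon,\varepsilon]$, $\varepsilon>0$, contains no $\lambda_k(\psi)$. Put $X^-=S\cap\{\psi\le-\varepsilon\}$, and call a compact set $X\supset X^-$ *trivial* if $H^*(X,X^-)=0$. Let $\mathcal A$ be the convex set of affine functions $\ell$ with $|\ell|\le\varepsilon$ on $S$, and let

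$$X_\ell=S\cap\{\psi+\ell\le0\},\qquad\ell\in\mathcal A.$$

The restrictions

$$H^*(S\cap\{\psi\le\varepsilon\})\to H^*(X_\ell)\to H^*(X^-)$$

are onto, and the outer spaces have the same finite dimension. Hence each $X_\ell$ is trivial.

**Lemma 2:** Every finite intersection of sets $X_\ell$, $\ell\in\mathcal A$, is trivial.

*Proof.* Assume this for intersections of $j$ sets, and take $\ell_1,\dots,\ell_{j+1}\in\mathcal A$. The sets

$$Y_s=X_{\ell_1}\cap\dots\cap X_{\ell_{j-1}}\cap X_{(1-s)\ell_j+s\ell_{j+1}},\qquad s\in[0,1],$$

are trivial. For a closed interval $I\subset[0,1]$ put $Y_I=\bigcup_{s\in I}Y_s$. The last constraint is affine in $s$. Therefore, for $r\le s\le t$,

$$Y_{[r,t]}=Y_r\cup Y_t,\qquad Y_{[r,s]}\cap Y_{[s,t]}=Y_s.$$

Moreover, if intervals $I$ decrease to $\{s\}$, then the compact sets $Y_I$ decrease to $Y_s$.

By Mayer–Vietoris, a nonzero class in $H^*(Y_I,X^-)$ remains nonzero over one of the two halves of $I$. By repeated bisection and continuity, it would remain nonzero in some $H^*(Y_s,X^-)$, which is impossible. So $Y_0\cup Y_1=Y_{[0,1]}$ is trivial. A second use of Mayer–Vietoris shows that $Y_0\cap Y_1$ is trivial, and this is the intersection of the $j+1$ given sets. □

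Apply Lemma 2 to the $2n$ functions $y\mapsto\pm\eta(y_i-x_i)$, with $\eta>0$ small. It shows that

$$X=\{y\in S:\psi(y)+\eta\max_i|y_i-x_i|\le0\}$$

is trivial. However, $\psi(y)\ge-o(\|y-x\|)$ on $S$, because $x$ is critical. So $x$ is an isolated point of $X$, and $x\notin X^-$. Hence $H^0(X,X^-)\ne0$. This contradiction proves (P2) and Theorem 1. □

**Theorem 2:** Assume (H3). For every $p$, every trajectory converges to a point $c$ such that $\phi_p(c)=\lambda_k<\lambda_{k+1}$ for some $k$. For some $K>0$ we have

$$\|x(t)-c\|\le K\exp(-2\mu t),\qquad\mu=\min\left\{1,\frac{\lambda_{k+1}-\lambda_k}{D^2}\right\}.\tag{6}$$

Moreover,

$$\int_0^\infty\|x'(t)\|\,dt\le\frac\pi2(\beta-1)D+\sqrt{\beta\,\bigl(\phi_p(x(0))-\lambda_1\bigr)}.\tag{7}$$

*Proof.* We follow the usual argument of Łojasiewicz, as in [1], [12]. For a.a. $t$ both $x'(t)$ and $-x'(t)$ are tangent to $S$, so $x'(t)$ is orthogonal to $N_S(x(t))$. Hence $f(t)=\phi_p(x(t))$ satisfies $f'=-\|x'\|^2$.

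Almost everywhere on the set of times where $f$ equals some $\lambda_j$ we have $f'=0$, and thus $x'=0$. At almost all other times, (3) with $\zeta=-x'$ gives $\|x'\|\le-h(f)f'$, where for $s\in(\lambda_j,\lambda_{j+1})$

$$h(s)=\frac1{2\sqrt{s-\lambda_j}}+\frac D{2\sqrt{(s-\lambda_j)(\lambda_{j+1}-s)}}.$$

So the length is at most $\int_{\lambda_1}^{f(0)}h(s)\,ds$. The second term of $h$ has integral $\pi D/2$ on each bounded interval and vanishes on the last interval. By the Cauchy–Schwarz inequality, the first term contributes at most $\sqrt{\beta(f(0)-\lambda_1)}$. This proves (7) and the convergence.

The limit of $f$ is one of the $\lambda_j$, since otherwise (3) would eventually bound $f'$ above by a negative constant. Let $k$ be the largest index with $\lambda_k=\lim f$, and put $w=f-\lambda_k$. For large $t$, (3) gives

$$w'\le-4w(\mu-w/D^2).$$

Thus $w$ decays exponentially, so it is integrable, and the same inequality yields $w=O(\exp(-4\mu t))$. The length remaining after time $t$ is at most $\int_{\lambda_k}^{f(t)}h=O(\sqrt{w(t)})$, which proves (6). □

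### B. Characterization of exponential convergence for smooth sets

We now suppose that $S$ is a compact $n$-dimensional manifold with $C^\infty$ boundary $\Sigma$. This is the case when $V$ is $C^\infty$ and satisfies (H1).

Let $\nu$ be the outer unit normal. The principal curvatures $\kappa_j$ are the eigenvalues of $-d\nu$, so they are positive in the directions in which $S$ is concave. For a pair $v=(x,r)\in\Sigma\times(0,+\infty)$ put

$$e(v)=x+r\nu(x).$$

The critical points of $\phi_p$ are $p$ itself, if $p\in S$, and the points $x\in\Sigma$ with $p=e(x,r)$ for some $r>0$. At the latter, the Hessian of $\phi_p|_\Sigma$ has eigenvalues $2(1-r\kappa_j)$. We call $v$ *focal* if $1/r$ is a principal curvature at $x$. The multiplicity of this curvature is the corank of $de$ at $v$.

**Theorem 3:** For a compact domain $S$ with $C^\infty$ boundary, the following are equivalent:

(i) (H3) holds;

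(ii) for every $p$, every trajectory converges exponentially;

(iii) wherever a principal curvature is simple and positive, its derivative in its own principal direction vanishes;

(iv) for every $p$, inequality (4) holds at every critical point.

If these conditions fail, there are $p$, a point $c$ and a trajectory such that $t\|x(t)-c\|$ has a finite positive limit.

*Proof.* Theorem 2 gives (i)⇒(ii).

*(ii)⇒(iii), and the last assertion.* Suppose that (iii) fails at $c\in\Sigma$ for the curvature $\kappa$. Let $\gamma(s)$ be its line of curvature, with unit speed and $\gamma(0)=c$, oriented so that $\kappa'(0)<0$. Take $p=c+\nu(c)/\kappa(0)$ and $g=\phi_p|_\Sigma$.

Along $\gamma$, the vector $a=\gamma+\nu/\kappa-p$ satisfies $a(0)=0$ and $a'=(1/\kappa)'\nu$. Since $\langle\nu,\gamma''\rangle=\kappa$, we obtain

$$(g\circ\gamma)'=2\langle a,\gamma'\rangle,\qquad(g\circ\gamma)''=2\langle a,\gamma''\rangle,\qquad(g\circ\gamma)'''(0)=-2\kappa'(0)/\kappa(0).$$

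The vector $\gamma'(0)$ spans the kernel of the Hessian of $g$ at the critical point $c$. So this third derivative is the same along every curve in $\Sigma$ with the same initial point and velocity.

By the center manifold theorem [3], the field $-\nabla g$ has a locally invariant $C^4$ curve tangent to $\gamma'(0)$ at $c$. In terms of arc length, the motion on this curve is

$$s'=\frac{\kappa'(0)}{\kappa(0)}\,s^2+o(s^2).$$

For small $s(0)>0$ it follows that $ts(t)\to\kappa(0)/|\kappa'(0)|$. Near $c$ we have

$$\nabla g(x)=2(x-p)+2\langle p-x,\nu(x)\rangle\,\nu(x)\in2(x-p)+N_S(x),\tag{8}$$

so this motion is a trajectory.

*(iii)⇒(iv).* We construct functions satisfying (P1) and (P2) by continuation of the critical points.

Let $\Gamma$ be the image under $e$ of the focal pairs; it is a closed set. A $C^\infty$ map sends the set where its rank is at most $n-2$ onto a set of Hausdorff dimension at most $n-2$ ([6], Theorem 3.4.3). This applies to $e$ at the pairs where $1/r$ is a multiple curvature. The rest of $\Gamma$ is covered by the images of countably many smooth maps $x\mapsto x+\nu(x)/\kappa(x)$, where $\kappa$ is simple and positive on an open subset of $\Sigma$. By (iii), the differential of such a map vanishes on the principal direction of $\kappa$, so its rank is also at most $n-2$.

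Hence $\Gamma$ has dimension at most $n-2$. Almost every ray issuing from a given point outside $\Gamma$ therefore misses $\Gamma$. In particular, $\mathbf R^n\setminus\Gamma$ is connected and dense.

Let $\mathcal C$ be the closed set of all $(x,p)$ such that $x$ is critical for $\phi_p$. The projection $(x,p)\mapsto p$ is proper on $\mathcal C$. Except at the points coming from focal pairs, it is a local homeomorphism with Lipschitz local inverses. For $x\ne p$ this is the inverse function theorem, and for $x=p$ the local inverse is given by the nearest point map onto $S$. So over $\mathbf R^n\setminus\Gamma$ the projection is a covering, with a finite number $b$ of sheets.

If $\psi\in\Psi$ has its center outside $\Gamma$, let $\lambda_1(\psi)\le\dots\le\lambda_b(\psi)$ now denote its values at its $b$ critical points. Suppose that the segment joining the centers of $\psi$ and $\tilde\psi$ misses $\Gamma$. The center of $\psi_s=(1-s)\psi+s\tilde\psi$ moves on this segment, so the critical points of $\psi_s$ form $b$ Lipschitz curves $x_s$ in $S$. Their velocities are orthogonal to $N_S(x_s)$ for a.a. $s$, whence

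$$\frac d{ds}\psi_s(x_s)=(\tilde\psi-\psi)(x_s)\le\max_S(\tilde\psi-\psi).$$

This proves (P1) for such pairs of functions and, by continuity, whenever both centers are outside $\Gamma$. Thus the $\lambda_k$ are 1-Lipschitz for the uniform norm on $S$, and they extend to all of $\Psi$ with (P1) preserved.

The projection is a local homeomorphism on a dense subset of $\mathcal C$, and $\Gamma$ is nowhere dense. So every point of $\mathcal C$ is a limit of points of $\mathcal C$ with $p\notin\Gamma$, and (P2) passes to the limit. Lemma 1 now gives (iv).

*(iv)⇒(i).* We first show that the critical sets are manifolds (cf. [7], [15]). Let $v=(x,r)$ and $g=\phi_{e(v)}|_\Sigma$. By the splitting lemma, there are coordinates $(u,w)$ centered at $x$ in which

$$g=g(x)+q(u)+h(w),$$

where $q$ is a nondegenerate quadratic form and $h(w)=o(\|w\|^2)$. By (4) and (8), there is $\delta>0$ such that $\|\nabla\sqrt{|h|}\|\ge\delta$ at all points near $0$ where $h\ne0$.

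Suppose that $h(w_0)\ne0$. Following the ascent line of $\sqrt{|h|}$ from $w_0$ for a length $\|w_0\|$, we reach $w_1$ with $\|w_1\|\le2\|w_0\|$ and $|h(w_1)|\ge\delta^2\|w_0\|^2$. This is impossible for small $w_0$. So $h$ vanishes near $0$.

Let $L_v$ be the connected component of $x$ in $\{z\in\Sigma:e(z,r)=e(v)\}$. By what we have just proved, $L_v$ is a compact manifold without boundary, and its tangent space at each point is the eigenspace of $-d\nu$ for $1/r$. Let $E_v\subset T_x\Sigma$ be the sum of the eigenspaces with $\kappa_j>1/r$, and let $i(v)=\dim E_v$. The multiplicity of $1/r$ is constant on $L_v$. By continuity of the eigenvalues, $i(z,r)$ is therefore constant for $z\in L_v$.

We need the following notation. Let $Y\subset X$ be compact metric spaces. Let $\xi$ be a section of a vector bundle of rank $j$ over a neighborhood of $Y$, with zero set $Y$. The pullback of the Thom class by $\xi$ is a class $[\xi]\in H^j(X,X\setminus Y)$, and we use the same symbol for its image in $H^j(X)$. This class is natural, multiplicative under direct sums, and invariant under homotopies that preserve the zero set.

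Let $Q_v$ be the closed ball with center $e(v)$ and radius $r$. For $y\in S\cap Q_v$ near $x$, write $y-x=w+\tau\nu(x)$ with $w\in T_x\Sigma$. In principal coordinates,

$$\|w\|^2+\tau^2\le2r\tau\le r\sum_j\kappa_jw_j^2+o(\|w\|^2).$$

If $v$ is not focal, this implies

$$\|y-x\|\le K\|P_{E_v}(y-x)\|\quad\text{for }y\in S\cap Q_v\text{ near }x,\tag{9}$$

locally uniformly in $v$. So the class $u_v=[P_{E_v}(\,\cdot-x)]$ is defined, with $X=S\cap Q_v$ and $Y=\{x\}$.

The next lemma adapts to domains the cycles of Wiesendorf [17], which extend those of Bott–Samelson and Thorbergsson [16].

**Lemma 3:** If (iv) holds and $v=(x,r)$ is not focal, then $u_v\ne0$ in $H^{i(v)}(S\cap Q_v)$.

*Proof.* Let $Z_v$ be the set of step functions $\omega:(0,r)\to\Sigma$ such that

$$\omega(r-)=x,\qquad\omega(t-)\in L_{(\omega(t+),t)}\quad\text{for }0<t<r,$$

with the $L^1$ metric. A jump can occur only at a focal pair, so all jump times lie in a fixed compact subset of $(0,r)$. The integer $i(\omega(t),t)$ is nondecreasing and increases across each jump, so there are at most $n-1$ jumps. The balls $Q_{(\omega(t),t)}$ increase with $t$. Hence $y(\omega)=\omega(0+)$ defines a continuous map $y:Z_v\to S\cap Q_v$.

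The space $Z_v$ is compact. Indeed, any sequence has a subsequence along which the jump times and the values converge. The relation $z'\in L_{(z,t)}$ is closed in $(z,z',t)$, because a Hausdorff limit of connected compact sets is connected. For fixed $t$ it is an equivalence relation, so it also survives when several jumps merge.

We prove by induction on $i(v)$ that $H^j(Z_v)=0$ for $j>i(v)$, and that $H^{i(v)}(Z_v)\cong\mathbf Z_2$ is generated by $y^*u_v$. This implies the lemma. If $i(v)=0$, then $Z_v$ is a point and the claim is clear.

Otherwise, let $t<r$ be the largest number for which $(x,t)$ is focal. Put $L=L_{(x,t)}$, $m=\dim L\ge1$ and $l=i(v)-m$. Since the multiplicity of $1/t$ is constant on the compact set $L$, there is $s\in(0,t)$ such that no pair in $L\times[s,t)$ is focal. The spaces $E_z:=E_{(z,s)}$ form a vector bundle of rank $l$ over $L$, and $E_v=T_xL\oplus E_x$ orthogonally.

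Each $\omega\in Z_v$ equals $x$ on $(t,r)$ and equals a constant $z(\omega)\in L$ on $(s,t)$. The map $z:Z_v\to L$ is continuous, and its fibers are the spaces $Z_{(z,s)}$. By (9), the section

$$\xi=P_{E_z}(y-z)$$

vanishes on the compact set $\{y=z\}$ and nowhere else nearby. By induction, $[\xi]$ restricts to the generator of $H^l$ on each fiber.

The stalks of the Leray sheaves of $z$ are the cohomology groups of the fibers. These sheaves therefore vanish in degrees above $l$, and in degree $l$ we have the constant sheaf generated by $[\xi]$. Since $L$ is a closed connected $m$-manifold, the Leray spectral sequence [2] shows that $H^j(Z_v)=0$ for $j>m+l$. It also shows that $a\mapsto z^*a\smile[\xi]$ is an isomorphism from $H^m(L)\cong\mathbf Z_2$ onto $H^{m+l}(Z_v)$.

The generator of $H^{m+l}(Z_v)$ is thus $[(\eta,\xi)]$, where $\eta=P_{T_xL}(z-x)$ and the section is considered near $\{y=z=x\}$. This set equals $\{y=x\}$, because $y\in Q_{(z,s)}$ and this ball meets $\mathrm{bd}(Q_{(x,t)})$ only at $z$. Near this set, $P_{E_x}$ trivializes the bundle. With $\tilde\xi=P_{E_x}\xi$, estimate (9) gives

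$$P_{T_xL}(y-x)=\eta+O(\|\tilde\xi\|),\qquad P_{E_x}(y-x)=\tilde\xi+o(\|\eta\|+\|\tilde\xi\|).$$

Consider the linear homotopy between $(\eta,\tilde\xi)$ and $P_{E_v}(y-x)$. At one of its zeros, the second component forces $\|\tilde\xi\|=o(\|\eta\|)$, and then the first forces $\eta=0$. So the homotopy preserves the zero set, and $[(\eta,\xi)]=y^*u_v$. □

To finish the proof of Theorem 3, choose $p\notin\Sigma$ such that $\phi_p|_\Sigma$ is a Morse function with distinct critical values. Such points are dense. Put $S^a=S\cap\{\phi_p\le a\}$. By Morse theory on manifolds with boundary (see [10]), the cohomology of $S^a$ changes only at the levels of the critical points in our sense. At such a level $a$, the space $H^*(S^a,S^{a-\varepsilon})$ has dimension one for small $\varepsilon>0$.

This space injects into $H^*(S^a)$. If the critical point is $p$ itself, this is obvious. Otherwise $S^a=S\cap Q_v$ for a nonfocal pair $v$, and it follows from Lemma 3. By exactness, $H^*(S^a)\to H^*(S^{a-\varepsilon})$ is onto, with a kernel of dimension one.

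Hence $H^*(S)\to H^*(S^a)$ is onto for every $a$, and $\phi_p$ has exactly $\beta$ critical points. Every closed ball is a decreasing intersection of balls with such centers, so (H3) follows by continuity. □

**Corollary 1:** Let $M\subset\mathbf R^n$ be a compact connected embedded $C^\infty$ hypersurface without boundary. If each principal curvature is constant along its lines of curvature wherever it is simple, then $M$ is taut. In particular, this holds when $M$ is Dupin.

*Proof.* Let $S$ be a thin closed tube around $M$. Its boundary consists of hypersurfaces parallel to $M$, so it satisfies (iii), and $\Gamma$ is the focal set of $M$. The critical points of $\phi_p$ on $M$ correspond bijectively, along the normal lines, to those on $S$. For $p\notin\Gamma$ their number is the constant $b$, and the end of the preceding proof shows that $b=\dim H^*(S)=\dim H^*(M)$. So every nondegenerate $\phi_p|_M$ is a perfect Morse function, which is tautness. □

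*Remark 1:* If $S$ is connected and satisfies (H3), then every local minimizer $x$ of (MP) is global. Indeed, $x$ is isolated in the sublevel set of $\phi_p+\varepsilon\|\cdot-x\|^2$ on $S$ at the level $\phi_p(x)$. This set is connected by (H3), so it equals $\{x\}$, and we let $\varepsilon\to0$. Thus, on a connected smooth domain, one nonglobal local minimizer for one position of $p$ forces a trajectory with rate $1/t$ for some position of $p$.

*Remark 2:* For $n=2$, condition (iii) says that on each boundary curve the curvature is either everywhere nonpositive or a positive constant. So the connected smooth planar domains satisfying (ii) are exactly the smooth convex bodies with finitely many disjoint circular holes.

## III. Examples

*Example 1 (the constants are sharp).* A compact convex set satisfies (H3) with $\beta=1$, and (3) becomes the familiar inequality $\|\zeta\|^2\ge4(\phi_p(x)-\min_S\phi_p)$. It is an equality when $p$ and $x$ are interior points.

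Next let $S$ be the unit sphere, so that $\beta=2$ and $D=2$, and let $0<\|p\|\le1$. Then $\lambda_1=(1-\|p\|)^2$ and $\lambda_2=(1+\|p\|)^2$. If $\theta$ is the angle between $x$ and $p$, and $\zeta$ has least norm, both sides of (3) equal $4\|p\|^2\sin^2\theta$. The rate in (6) is attained as well, since $\theta'=-2\|p\|\sin\theta$.

*Example 2 (eigenvalues).* Let $S=\{uu^T:\|u\|=1\}$ in the space of symmetric matrices of a given order with the Frobenius norm, so that $D=\sqrt2$. Let $M$ be symmetric with eigenvalues $\mu_1\le\mu_2\le\cdots$, and take $p=-\varepsilon M/2$ with $\varepsilon>0$. Up to a constant, $\phi_p(uu^T)=\varepsilon\rho$, where $\rho=\langle Mu,u\rangle$. The sublevel sets deformation retract onto projective subspaces, so (H3) holds and the $\lambda_k$ correspond to the $\mu_k$.

The least value of $\|\zeta\|^2$ is $2\varepsilon^2\|Mu-\rho u\|^2$. For small $\varepsilon$ and $\mu_k\le\rho<\mu_{k+1}$, inequality (3) reads

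$$\|Mu-\rho u\|^2\ge(\rho-\mu_k)(\mu_{k+1}-\rho).$$

This is the Kato–Temple inequality [8].

*Example 3 (nonconvex, nonsmooth sets).* Let $G\subset(0,+\infty)\times\mathbf R^l$ be any compact convex set, and let

$$S=\{(y,z)\in\mathbf R^m\times\mathbf R^l:(\|y\|,z)\in G\},\qquad m\ge2.$$

On a nonempty set $S\cap Q$, the map $(y,z)\mapsto y/\|y\|$ has convex fibers, and its image is a spherical cap or the whole sphere. The Vietoris–Begle theorem gives (H3) with $\beta=2$. Theorem 2 therefore applies even when $S$ is not subanalytic, a case outside the convergence theorem of [12].

Similarly, let $S$ be a convex body from which finitely many open balls are removed, their closures being disjoint and contained in its interior. A hole that is only partly contained in $Q$ is attached to $S\cap Q$ along a cap, so its part in $Q$ can be filled without changing the cohomology of a nonempty $S\cap Q$. The remaining reduced cohomology is generated by the radial projections onto the boundaries of the holes contained in $Q$. These maps extend to $S$, so (H3) holds.

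*Example 4 (smoothness is needed in Theorem 3).* Let $S$ be a large disc with a hole bounded by two parallel segments and two semicircles. Its boundary is $C^{1,1}$ and semialgebraic. On each segment or circular arc, $\phi_p$ is constant or has only nondegenerate critical points. Hence (4) holds for every $p$, and every trajectory converges exponentially. However, the largest closed disc inscribed at the center of the hole meets the connected set $S$ in exactly two points, so (H3) fails.

*Example 5 (the absence of nonglobal local minimizers is not enough).* Let $S\subset\mathbf R^3$ be a large ball with a hole bounded by a prolate spheroid that is not a sphere. At each point of the spheroid, the ball $Q_v$ corresponding to the larger principal curvature is inscribed in the hole. It follows that, for every $p$, every local minimizer of (MP) is global. On the other hand, the curvature of the meridians is positive, simple away from the poles, and not constant along them. By Theorem 3, for some $p$ a trajectory converges like $1/t$.
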